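\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\vl}{\underline{v}}

\title{The Probe Complexity of Classifying One Vertex\\ in the Degree-correlated Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the two clusters of a stochastic block model have different mean degrees, a vertex can be classified from its neighborhood. We ask how much of the graph must be read to do so. Consider the regime of Mossel and Xu, where the mean degree is asymptotic to $b\to\infty$ and $t$ iterations of belief propagation yield a Gaussian observation of strength $v_t$. We determine the limiting error of the best adaptive algorithm for every budget polynomial in $b$. If the number of probes lies far between $b^{t-1}$ and $b^t$, the optimal strength is $v_t$. With $sb^t$ probes it is $U_t(s)$, where the functions $U_t$ obey a density evolution recursion in which each step is an optimal stopping problem for a Brownian motion of unknown drift. Near a stable fixed point, almost all the gain of an iteration can be obtained from an exponentially small fraction of the vertices it reads, and we find the exact rate. At bounded degree, we show that the optimal excess squared error with $q$ probes is $q^{-(2-\alpha)/\alpha+o(1)}$, where $\alpha\in(0,2]$ is the Malthusian exponent of the influences in belief propagation. Whenever $\alpha<2$, this is polynomially better than reading a ball.
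\end{abstract}

\section{Introduction}

In the binary stochastic block model, each of $n$ vertices joins the first cluster with probability $\rho$ and the second with probability $\bar\rho=1-\rho$. An edge is present with probability $a/n$ inside the first cluster, $c/n$ inside the second, and $b/n$ between them. How well a given vertex can be classified depends on what the classifier may see.
\begin{itemize}
\item \emph{The whole graph.} For symmetric clusters, the optimal accuracy was determined by Mossel, Neeman and Sly \cite{MNS16} at strong signal and by Yu and Polyanskiy \cite{YP} in general. Unequal clusters at large degree are treated in \cite{CLM}.
\item \emph{A ball around the vertex.} A ball of bounded radius is informative when the mean degrees of the clusters differ. Mossel and Xu \cite{MX} studied the regime
\begin{equation}\label{eq:regime}
a=b+\mu\sqrt b,\qquad c=b+\nu\sqrt b,\qquad b\to\infty,\qquad b=n^{o(1)},
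\end{equation}
with $\rho,\mu,\nu$ fixed. They showed that $t$ iterations of belief propagation (BP) amount to a Gaussian observation of strength $v_t$, where $v_{t+1}=g(v_t)$ for an explicit $g$; see also \cite{Mon} for $\nu=0$. For $\rho=1/2$ and $\mu\ne\nu$, they proved that this is as good as seeing the whole graph when $t\to\infty$.
\item \emph{A budget of probes.} A local computation algorithm \cite{RTVX} pays for each entry of the graph that it reads, and may choose each entry in light of the previous ones.
\end{itemize}
We study the third setting. If degrees can be looked up, then $t$ iterations of BP at one vertex take about $b^{t-1}$ probes. This is the generic simulation of a distributed algorithm \cite{PR}, and for other problems adaptive exploration is far cheaper \cite{YYI}. A classifier could drop a branch once its label is clear, follow a doubtful branch to great depth, or jump to another part of the graph. What is the smallest error attainable with $q$ probes?

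We answer this exactly in the regime \eqref{eq:regime}. As a function of $\log q/\log b$, the optimal error is a staircase whose steps are the iterates $v_t$. In particular, any improvement on $t$ iterations of BP costs $\Omega(b^t)$ probes. Between consecutive steps, at $q=sb^t$, the optimal strength is $U_t(s)$. The function $U_{t+1}$ is obtained from $U_t$ by replacing the deterministic observation time in the recursion of \cite{MX} with an optimally chosen stopping time. The corresponding algorithm runs a sequential test at every vertex it expands.

For large $t$, these tests reduce the effective branching number from $b$ to $be^{-D}$, where $D>0$ is an explicit relative entropy. This suggests that at bounded degree adaptivity should change the exponent of the cost. We prove that it does, for squared error, and we determine the optimal exponent.

\paragraph*{Related Work}
To our knowledge, the tradeoff between probes and accuracy for a single vertex has not been studied in this model. The closest result is \cite{MX}, which gives the upper bound on the flat parts of the staircase. Clustering oracles and their lower bounds \cite{CKKMP,GKLMS} concern well-separated clusters and budgets of order $\sqrt n$ or more. Adaptive sampling and limited queries are studied in \cite{YunP,BMOT} for recovering the entire partition. Other restrictions on message passing that have been analyzed include the size of messages \cite{JKLM} and the depth \cite{Bar}. For approximate matchings, lower bounds of the form (degree)$^{\Omega(1/\epsilon)}$ are proved in \cite{BRR}, and the uselessness of distant probes for many graph problems is shown in \cite{GHLMS}.

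Several of our ideas have earlier sources. Scheduling BP by estimated influence on a queried variable was proposed as a heuristic in \cite{CG}. Pricing a shared budget to decouple independent projects is standard for bandit problems, where nested stopping rules underlie the Gittins index \cite{Git}. The constant $D$ is the entropy that governs a multiplicative cascade \cite{KP}, and $\alpha$ is the analogue of the Malthusian parameter of a general branching process \cite{Ner}.

\section{Model and Main Results}

Let $\sigma_i\in\{\pm1\}$ be the label of vertex $i$, with $+1$ for the first cluster. The mean degrees of the clusters are $d_+=\rho a+\bar\rho b$ and $d_-=\rho b+\bar\rho c$. Put $m=2\rho-1$ and $\varphi=\frac12\log(\rho/\bar\rho)$, where $\rho\in(0,1)$.

\begin{definition}
A \emph{$q$-probe algorithm} is given the model parameters, a fixed target vertex $o$, and the degree of $o$. A vertex is \emph{seen} once its degree has been given. The algorithm makes at most $q$ probes, adaptively and possibly at random, of the following kinds:
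\begin{enumerate}
\item at a seen vertex $i$, obtain a uniformly random neighbor among those not yet known to be adjacent to $i$, together with its degree;
\item obtain the degree of any vertex;
\item learn whether two given vertices are adjacent.
\end{enumerate}
Its computation is unrestricted. Let $p_n^*(q)$ be the smallest probability of misclassifying $o$ among such algorithms.
\end{definition}

\subsection{Belief Propagation on an Explored Tree}

Suppose the explored part of the graph is a tree rooted at $o$. Let $N_i$ be the number of children of a seen vertex $i$, whether these are seen or not. Define
\[
F(h)=\frac12\log\frac{e^{2h}\rho a+\bar\rho b}{e^{2h}\rho b+\bar\rho c},\qquad f(h)=F(h)-F(0),\qquad \ell(N)=\frac{d_--d_+}{2}+\frac N2\log\frac{d_+}{d_-}.
\]
The belief of an unseen vertex is $H_i=0$, and that of a seen vertex is
\begin{equation}\label{eq:bp}
H_i=\ell(N_i)+\sum_{j\text{ child of }i}f(H_j).
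\end{equation}
Our algorithms output the sign of $\varphi+H_o$, or $\tanh(\varphi+H_o)$ under squared loss. They differ only in what they explore. If the seen vertices are those at depth less than $t$, then $H_o$ is the belief after $t$ iterations of the algorithm in \cite{MX}.

\subsection{Main Results}

Let $\sigma=\pm1$ have mean $m$, let $B$ be an independent standard Brownian motion, and put
\begin{equation}\label{eq:filter}
Y_v=\sigma v+B_v,\qquad X_v=\tanh(\varphi+Y_v),\qquad \err(v)=\E\,\frac{1-|X_v|}{2}.
\end{equation}
Then $X_v$ is the posterior mean of $\sigma$ at time $v$, and $\err(v)$ is the Bayes error. For $\rho=1/2$ we have $\err(v)=Q(\sqrt v)$, where $Q$ is the standard normal tail. In the filtration of $Y$ there is a Brownian motion $\hat B$ such that \cite[Section 21]{PS}
\begin{equation}\label{eq:sde}
dY_v=X_v\,dv+d\hat B_v,\qquad dX_v=(1-X_v^2)\,d\hat B_v.
\end{equation}
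Define
\[
\gamma=\frac{\mu+\nu}{4},\qquad v_1=\frac{(\rho\mu-\bar\rho\nu)^2}{4},\qquad R(x)=v_1+\gamma^2(x-m)^2,\qquad \omega(v)=\gamma^2(1-X_v^2)^2.
\]
Let $g(v)=\E R(X_v)$ and $v_{t+1}=g(v_t)$. Since $m+\E X_v^2=2\rho\,\E[X_v\mid\sigma=1]$, this $g$ is the map $\theta+\lambda h$ of \cite{MX}. By \eqref{eq:sde}, $g'(v)=\E\omega(v)$. In the regime \eqref{eq:regime} we always assume $v_1>0$ and $\gamma\ne0$, since otherwise $(v_t)$ is constant. Then $v_t$ increases strictly to the smallest fixed point $\vl$ of $g$.

Let $\calS_t$ be the set of randomized stopping times of $Y$ with values in $[v_t,v_{t+1}]$. For $s\ge0$ define
\begin{equation}\label{eq:DE}
\begin{aligned}
U_1(s)&=v_1+(v_2-v_1)\min\{s,1\},\\
U_{t+1}(s)&=\sup\big\{\E R(X_\tau):\ \tau\in\calS_t,\ \E K_t(\tau)\le s\big\},
\end{aligned}
\end{equation}
where $K_t:[v_t,v_{t+1}]\to[0,1]$ is the inverse of $U_t$ on $[0,1]$. The next lemma shows that this is well defined.

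\begin{lemma}\label{lem:U}
Each $U_t$ is continuous and concave. It increases strictly from $v_t$ to $v_{t+1}$ on $[0,1]$ and equals $v_{t+1}$ on $[1,\infty)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Consider the regime \eqref{eq:regime} and fix an integer $t\ge1$.
\begin{enumerate}
\item If $q/b^{t-1}\to\infty$ and $q/b^t\to0$, then $p_n^*(q)\to\err(v_t)$.
\item If $q/b^t\to s\in(0,\infty)$, then $p_n^*(q)\to\err(U_t(s))$.
\end{enumerate}
\end{theorem}

Let $\kappa=g'(\vl)$. For $\rho=1/2$, it is shown in \cite{MX} that $\kappa<1$ and that $Q(\sqrt{\vl})$ is the optimal error given the whole graph. Since $\vl-v_t=\kappa^{t+o(t)}$, coming within $\epsilon$ of that error takes $b^{k+o(1)}$ probes, where $k\sim\log(1/\epsilon)/\log(1/\kappa)$ as $\epsilon\to0$.

The next theorem locates the rise of $U_t$ for large $t$.

\begin{theorem}\label{thm:cascade}
Assume $\kappa<1$, and let $D=\E\big[\frac{\omega(\vl)}{\kappa}\log\frac{\omega(\vl)}{\kappa}\big]>0$. Then
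\[
\lim_{t\to\infty}\frac{U_t(e^{-yt})-v_t}{v_{t+1}-v_t}=
\begin{cases}1,&0<y<D,\\ 0,&y>D.\end{cases}
\]
\end{theorem}

We now turn to bounded degree. Fix $a,b,c>0$, and let $d$ be the largest eigenvalue of
$\left(\begin{smallmatrix}\rho a&\bar\rho b\\ \rho b&\bar\rho c\end{smallmatrix}\right)$.
Let $\mathrm{mse}(q)$ be the limit as $n\to\infty$ of the smallest mean squared error of a real-valued $q$-probe estimate of $\sigma_o$. This limit exists by Lemma~\ref{lem:couple}. The \emph{excess error} is
\[
\calE(q)=\mathrm{mse}(q)-\lim_{q'\to\infty}\mathrm{mse}(q').
\]
On the Galton--Watson tree of Section~\ref{sec:tree}, let $H_j^\infty$ be the limit of the belief at $j$ as the explored depth grows. For $p\ge0$, put
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\lim_{r\to\infty}\frac1r\log\E\sum_{|i|=r}\ \prod_{j\text{ strict ancestor of }i}|f'(H_j^\infty)|^p,
\end{equation}
where $|i|$ is the depth of $i$.

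\begin{theorem}\label{thm:sparse}
Assume $d_+\neq d_-$, $ac\ne b^2$ and $d>1$. Then the limit \eqref{eq:Lambda} exists, $\Lambda$ has a unique zero $\alpha$, this zero lies in $(0,2]$, and
\[
\calE(q)=q^{-(2-\alpha)/\alpha+o(1)}\qquad\text{as }q\to\infty.
\]
In comparison, $r$ iterations of BP use $q=\Theta(d^r)$ probes on average and have excess error $q^{-\beta+o(1)}$, where $\beta=-\Lambda(2)/\log d$. If $\alpha<2$, then $\beta<(2-\alpha)/\alpha$.
\end{theorem}

The condition $\alpha<2$ says that BP converges exponentially fast in the number of iterations. It holds if $d\vartheta^2<1$, where $\vartheta=|\sqrt{ac}-b|/(\sqrt{ac}+b)$. It also holds for $a=b+\mu\sqrt b$, $c=b+\nu\sqrt b$ and every large enough constant $b$, provided $\kappa<1$. Both claims are contained in Lemma~\ref{lem:growth}.

\subsection{Proof Ideas}
\begin{itemize}
\item However the tree is explored, the belief at the root moves in small steps. It is therefore the process $Y$ run on a random clock. The clock is determined by the empirical second moment of the children's posterior means.
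\item Charge a price for each probe. Each child then poses a separate control problem, and the sum of their value functions, less the price paid, is a supermartingale with small fluctuations. This bounds the clock of the root in terms of its cost with high probability, even if the exploration of each subtree depends on all the others.
\item For the algorithm, a vertex must be able to increase its effort gradually without regretting earlier probes. We show that nearly optimal stopping times for different budgets can be nested.
\item At bounded degree, we explore the vertices whose estimated influence on the root exceeds $\eta$. There are about $\eta^{-\alpha}$ of them, and the unexplored ones contribute variance about $\eta^{2-\alpha}$. The main point is that adaptivity cannot distort the influences on the exponential scale.
\end{itemize}

\subsection{Open Problems}
Theorem~\ref{thm:sparse} concerns squared error, and we do not know the corresponding exponent for misclassification. Our lower bounds also use that the explored graph is a forest. It would be interesting to know whether, in the regime \eqref{eq:regime} with $\kappa<1$, any algorithm with $o(nb)$ probes can improve on $\err(\vl)$.

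\subsection{Notation and Organization of the Paper}
We write $\Rightarrow$ for convergence in law, $o_P(1)$ for a term tending to zero in probability, and $\asymp$ for equality up to constant factors. The positive constants $C,c_0$ may change from line to line. Section~\ref{sec:tree} reduces the problem to a tree. Section~\ref{sec:DE} proves Theorems~\ref{thm:main} and~\ref{thm:cascade}, and Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}. The lemmas are proved in Appendix~\ref{app}.

\section{Exploration Problems on the Galton--Watson Tree}\label{sec:tree}

The root $o$ has a label of mean $m$; we call this law the \emph{prior}. A vertex with label $\pm$ has $\mathrm{Pois}(d_\pm)$ ordered children. Their labels are independent, and equal $+$ with probability $\rho a/d_+$ or $\rho b/d_-$, respectively.

\begin{definition}
A \emph{state} is a finite subtree, either empty or containing $o$, together with $N_i$ for each of its vertices. A \emph{probe} adds the root to the empty state, or adds the first missing child of a chosen vertex. A \emph{strategy} is a randomized adaptive rule that starts from the empty state and stops after a finite number $M$ of probes. Labels are never observed.
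\end{definition}

We write $Z=\tanh(\varphi+H_o)$, and $Z(k)$ for its value after $k$ probes. For any vertex $j$, put $x_j=\tanh(\varphi+H_j)-m$. Let $\epsilon_+=(a-b)/(2d_+)$ and $\epsilon_-=(b-c)/(2d_-)$.

\begin{lemma}\label{lem:bp}
For any strategy, $Z(k)$ is the posterior mean of $\sigma_o$ given the transcript. Given that the parent of $j$ has label $\pm$, the data in the subtree of $j$ have likelihood $1+\epsilon_\pm x_j$ relative to their law when $\sigma_j$ is drawn from the prior. Moreover,
\begin{equation}\label{eq:f}
f(H_j)=\frac12\log\frac{1+\epsilon_+x_j}{1+\epsilon_-x_j}.
\end{equation}
\end{lemma}

\subsection{Connection between the Graph and the Tree}

\begin{lemma}\label{lem:couple}
Suppose $a,b,c,q\le n^{o(1)}$. For misclassification and for squared loss, the optimal risk of $q$-probe algorithms differs by $o(1)$ from the optimal risk of strategies with $M\le q+1$.
\end{lemma}

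From now on we work on the tree.

\section{Gaussian Density Evolution with Optimal Stopping}\label{sec:DE}

Throughout this section we are in the regime \eqref{eq:regime}, so that
\begin{equation}\label{eq:eps}
\epsilon_\pm=O(b^{-1/2}),\qquad \tfrac12(\epsilon_+-\epsilon_-)=\gamma b^{-1/2}+O(b^{-1}).
\end{equation}
The first lemma extends the Gaussian approximation of \cite{MX} to children that are explored adaptively and in stages.

\begin{lemma}\label{lem:clt}
Fix $k$. Suppose the root is probed and each child independently runs the same strategy, which may depend on $b$ and has $k$ ordered stopping times. Let $x^{(l)}$ be the value of $x$ for that child at the $l$th of these times. Assume that $v_1+\gamma^2\E(x^{(l)})^2\to u_l$ when its label is drawn from the prior. Let $H^{(l)}$ be the belief at the root when all children are at their $l$th time. Then
\[
(\sigma_o,H^{(1)},\dots,H^{(k)})\Rightarrow(\sigma,Y_{u_1},\dots,Y_{u_k}).
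\]
In particular, $(\sigma_o,\ell(N_o))\Rightarrow(\sigma,Y_{v_1})$.
\end{lemma}

For an arbitrary strategy, define the \emph{clock} from its final state by
\[
T=v_1+\frac{\gamma^2}{b}\sum_{j\text{ child of }o}x_j^2 .
\]

\begin{lemma}\label{lem:embed}
Consider any sequence of strategies that probe the root. The transcript can be coupled with a solution $(\tilde X_v)_{v\ge v_1}$ of \eqref{eq:sde} started from $Z(1)$, and a randomized stopping time $\tau$ of $\tilde X$, so that
\[
Z(M)=\tilde X_\tau,\qquad \tau=T+o_P(1).
\]
Moreover, let $v_1\le u\le u'$ and let $\psi$ be continuous on $[-1,1]\times[u,u']$. Then
\begin{equation}\label{eq:start}
\sup_{\tau'}\E\psi(\tilde X_{\tau'},\tau')\le\sup_{\tau'}\E\psi(X_{\tau'},\tau')+o(1),
\end{equation}
where the suprema are over randomized stopping times with values in $[u,u']$.
\end{lemma}

For a price $\xi>0$, define
\[
\Psi_t(\xi)=\max_{s\ge0}\,[U_t(s)-v_t-\xi s],\qquad
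J_t(\xi)=\limsup_{b\to\infty}\ \sup_{\text{strategies}}\E\Big[R(Z(M))-\frac{\xi M}{b^{t-1}}\Big].
\]
By \eqref{eq:DE} and \eqref{eq:sde},
\begin{equation}\label{eq:dual}
\Psi_{t+1}(\xi)=\sup_{\tau\in\calS_t}\E\big[R(X_\tau)-\xi K_t(\tau)\big]-v_{t+1}
=\sup_{\tau\in\calS_t}\E\Big[\int_{v_t}^\tau\omega(v)\,dv-\xi K_t(\tau)\Big].
\end{equation}
The next lemma turns a bound in expectation for one child into a bound in probability for the parent.

\begin{lemma}\label{lem:price}
Suppose $J_t(\xi)\le v_t+\Psi_t(\xi)$ for all $\xi>0$. Then every sequence of strategies with $\E M=O(b^t)$ satisfies $T\le U_t(M/b^t)+o_P(1)$.
\end{lemma}

The last lemma provides the nested stopping rules used by the algorithm.

\begin{lemma}\label{lem:nest}
For $v_{t+1}\le u_1<\dots<u_k\le v_{t+2}$ and $\epsilon>0$, there are $\tau_1\le\dots\le\tau_k$ in $\calS_t$ with $\E R(X_{\tau_l})=u_l$ and $\E K_t(\tau_l)\le K_{t+1}(u_l)+\epsilon$.
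\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} We show by induction that $J_t(\xi)\le v_t+\Psi_t(\xi)$ for all $\xi>0$.

Each probe after the first changes $H_o$ by $O(b^{-1/2})$, by \eqref{eq:f}. For $t=1$ and large $b$, such a probe therefore costs more than it can gain. So the best strategy makes zero probes or one, and $J_1(\xi)=\max\{v_1,v_2-\xi\}=v_1+\Psi_1(\xi)$.

Assume the claim for $t$, and take nearly optimal strategies for $J_{t+1}(\xi)$. Since $R$ is bounded, $\E M=O(b^t)$. We may assume that they probe the root, because $R$ is convex and this probe costs $o(1)$. Lemmas~\ref{lem:embed} and~\ref{lem:price} give
\begin{equation}\label{eq:tau}
Z(M)=\tilde X_\tau,\qquad \tau\le U_t(M/b^t)+o_P(1).
\end{equation}
Let $\tau'=(\tau\wedge v_{t+1})\vee v_t$. As $K_t$ is bounded, increasing and uniformly continuous, $\E K_t(\tau')\le\E M/b^t+o(1)$. As $\tau\le v_{t+1}+o_P(1)$ and $R(\tilde X)$ is a bounded submartingale,
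\[
\E R(\tilde X_\tau)=\E R(\tilde X_{\tau\wedge v_{t+1}})+o(1)\le\E R(\tilde X_{\tau'})+o(1).
\]
Now \eqref{eq:start} and \eqref{eq:dual} give $J_{t+1}(\xi)\le v_{t+1}+\Psi_{t+1}(\xi)$. This completes the induction, so \eqref{eq:tau} holds for every $t$ whenever $\E M=O(b^t)$.

Suppose $M\le(s+o(1))b^t$ with $s\ge0$, and put $u=U_t(s)$. Then $\tau\le u+o_P(1)$, and the error probability is at least
\[
\E\frac{1-|\tilde X_\tau|}{2}\ge\E\frac{1-|\tilde X_u|}{2}-o(1)\ge\err(u)-o(1).
\]
This gives the lower bound in both parts, since $U_t(0)=v_t$.

\emph{Upper bound.} We prove the following statement by induction on $t$.
\begin{quote}
$(A_t)$ For any $u_1<\dots<u_k$ in $[v_t,v_{t+1}]$, there are strategies confined to depth at most $t$, with stopping times $M_1\le\dots\le M_k$, such that $M_l/b^t\le K_t(u_l)+o_P(1)$ and the beliefs at the root at these times converge in law, jointly with $\sigma_o$, to $Y_{u_1},\dots,Y_{u_k}$.
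\end{quote}
For $t=1$, give each child an independent uniform variable. In stage $l$, probe the remaining children whose variable is at most $K_1(u_l)$. Lemma~\ref{lem:clt} and the law of large numbers give $(A_1)$.

Assume $(A_t)$, let $u_1<\dots<u_k$ lie in $[v_{t+1},v_{t+2}]$, and take $\tau_1\le\dots\le\tau_k$ from Lemma~\ref{lem:nest}. Round them up to a finite grid in $[v_t,v_{t+1}]$, fine enough that each $\E R(X_{\tau_l})$ and $\E K_t(\tau_l)$ changes by at most $\epsilon$. The Brownian bridges that interpolate the grid values of $Y$ are independent of those values and of $\sigma$. Hence the rounded times are randomized stopping rules for the grid values alone.

Each child runs the strategy of $(A_t)$ for this grid. It feeds its successive beliefs to the stopping rules, after adding independent Gaussian noise whose variance tends to zero slowly. The grid values of $Y$ have a density, so the noisy beliefs converge to them in total variation. No continuity of the rules is therefore needed. In stage $l$, the root advances every child until rule $\tau_l$ stops it.

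For each child, $x^{(l)}\Rightarrow X_{\tau_l}-m$. Its number of probes is at most the size of a tree of depth $t$, whose second moment is $O(b^{2t})$. By uniform integrability, its expected number of probes through stage $l$ is at most $(\E K_t(\tau_l)+o(1))b^t$. This remains true given $\sigma_o$, which changes its law by a factor $1+O(b^{-1/2})$. Chebyshev's inequality now gives
\[
M_l/b^{t+1}\le K_{t+1}(u_l)+2\epsilon+o_P(1).
\]
By Lemma~\ref{lem:clt}, the beliefs at the root converge to values of $Y$ at times within $\epsilon$ of the $u_l$. Letting $\epsilon\to0$ slowly proves $(A_{t+1})$.

For part 2, apply $(A_t)$ with a single $u<U_t(s)$. Since $K_t(u)<s$, the budget is exceeded with probability $o(1)$, and in that case we stop early. The error tends to $\err(u)$, and we let $u\uparrow U_t(s)$. For part 1, use $(A_{t-1})$ with $u=v_t$ if $t\ge2$, and the degree of the root if $t=1$.
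\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Since $\omega(\vl)$ is nonconstant with mean $\kappa$, we have $D>0$. Put $\Delta_t=v_{t+1}-v_t$ and
\[
\omega_t^+=\max_{[v_t,v_{t+1}]}\omega,\qquad \omega_t^-=\E\Big[\min_{[v_t,v_{t+1}]}\omega\ \Big|\ X_{v_t}\Big].
\]
Note that $\Psi_t(\xi)=\max_u[u-v_t-\xi K_t(u)]$. Bounding \eqref{eq:dual} pathwise from above, and restricting to times that are functions of $X_{v_t}$ from below, we obtain
\[
\E\big[\omega_t^-\Psi_t(\xi/\omega_t^-)\big]\le\Psi_{t+1}(\xi)\le\E\big[\omega_t^+\Psi_t(\xi/\omega_t^+)\big].
\]
Also $\Psi_1(\xi)=(\Delta_1-\xi)_+$, and $\Psi_{t_0}(\xi)\ge(\Delta_{t_0}-\xi)_+$ for every $t_0$. Iterating gives
\begin{equation}\label{eq:sandwich}
\E(A_t^--\xi)_+\le\Psi_t(\xi)\le\E(A_t^+-\xi)_+,\qquad
A_t^-=\Delta_{t_0}\prod_{j=t_0}^{t-1}\omega_j^-,\quad A_t^+=\Delta_1\prod_{j=1}^{t-1}\omega_j^+,
\end{equation}
where the factors in each product are independent.

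We have $\E\omega_j^-\le\Delta_{j+1}/\Delta_j\le\E\omega_j^+$, and $\E\omega_j^+-\E\omega_j^-=O(\sqrt{\Delta_j})$ by Doob's inequality. Both $\omega_j^\pm$ converge in law to $\omega(\vl)$. Thus $\Delta_{j+1}/\Delta_j\to\kappa<1$, and the errors $\sqrt{\Delta_j}$ are summable. It follows that $\Delta_t\le\E A_t^+\le C\Delta_t$, and that $(1-\epsilon)\Delta_t\le\E A_t^-\le\Delta_t$ if $t_0$ is large.

Tilt the law by $A_t^\pm/\E A_t^\pm$. The variables $\log(\omega_j^\pm/\E\omega_j^\pm)$ remain independent, with bounded variances and with means tending to $D$. So $t^{-1}\log(A_t^\pm/\Delta_t)\to D$ in probability under the tilted law. With $\xi_t=\Delta_te^{zt}$, \eqref{eq:sandwich} now shows that $\Psi_t(\xi_t)/\Delta_t$ tends to $1$ for $z<D$ and to $0$ for $z>D$.

If $D<z<y$, then $U_t(e^{-yt})-v_t\le\Psi_t(\xi_t)+\xi_te^{-yt}=o(\Delta_t)$. If $y<z<D$, a maximizer $s$ in the definition of $\Psi_t(\xi_t)$ satisfies $\xi_ts\le\Delta_t$, so $s\le e^{-yt}$. Hence $U_t(e^{-yt})-v_t\ge\Psi_t(\xi_t)=(1-o(1))\Delta_t$.
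\end{proof}

\section{Bounded-degree Case}\label{sec:sparse}

We now work under the assumptions of Theorem~\ref{thm:sparse}. Let $\mathcal B_r$ be the state consisting of all vertices at depth less than $r$. The limits $H^\infty_j$, $x_j^\infty$ and $Z^\infty$ along these states exist by martingale convergence. The excess error of a strategy is $\E(Z^\infty-Z(M))^2$. In the analysis we also allow steps that reveal an entire subtree.

Let $i$ have depth $r\ge1$, with ancestral path $o=i_0,\dots,i_r=i$. Its \emph{side vertices} are the children of $i_j$ other than $i_{j+1}$, for $j<r$. Given values $h=(h_w)$ for the side vertices, put
\[
y_j=\ell(N_{i_j})+\sum_{w\text{ side child of }i_j}f(h_w),\qquad z_r=0,\quad z_j=y_j+f(z_{j+1}),\qquad I_i(h)=\prod_{j<r}|f'(z_j)|.
\]
We call $I_i$ the \emph{influence} of $i$. If a state $S$ contains the parent of $i$ but not $i$, we write $I_i(S)$ for the influence computed from the beliefs in $S$. Define
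\[
W_i=I_i(H^\infty),\qquad \hat W_i=I_i(\mathcal B_r),\qquad \Gamma_i=\sum_{w\text{ side vertex}}|x_w^\infty-x_w(\mathcal B_r)|.
\]
None of these three quantities depends on the subtree of $i$.

\begin{lemma}\label{lem:path}
The following hold with constants independent of $r$.
\begin{enumerate}
\item[(a)] $|\log I_i(h)-\log I_i(h')|\le C\sum_w|x_w-x'_w|$, where $x_w=\tanh(\varphi+h_w)-m$. Replacing $z_r=0$ by any other value changes $\log I_i$ by at most $C$.
\item[(b)] If $S$ is enlarged only in the subtree of $i$, then the change in $Z$ satisfies $|\Delta Z|\asymp I_i(S)|f(H_i)|$.
\item[(c)] If $S$ is reached adaptively, with transcript $\mathcal F$, and the numbers $\hat x_w$ are determined by $\mathcal F$, then
\[
\sum_w|x_w(S)-\hat x_w|\le C\,\E\Big[\sum_w|x_w^\infty-\hat x_w|\ \Big|\ \mathcal F\Big].
\]
\end{enumerate}
\end{lemma}

By (a), $W_i$ agrees up to a constant factor with the product in \eqref{eq:Lambda}.

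\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(a)] The limit $\Lambda(p)$ exists, and $\E\sum_{|i|=r}W_i^p\asymp e^{r\Lambda(p)}$ under either root label. The function $\Lambda$ is convex, continuous and strictly decreasing, with $\Lambda(0)=\log d$ and $\Lambda(p)\le\log(d\vartheta^p)$. Thus it has a unique zero $\alpha>0$.
\item[(b)] For each $\epsilon\in(0,\alpha)$ there are $r_0$ and $\eta_0<1$ such that, for all $k\ge1$,
\[
\E\,\#\{i:|i|=kr_0,\ W_i\ge\eta_0^k\}\ge\eta_0^{-k(\alpha-\epsilon)}.
\]
\item[(c)] For each fixed $L>0$, $\E\sum_{|i|=r}e^{L\Gamma_i}\le d^re^{o(r)}$.
\item[(d)] $\Lambda$ is not affine on $[0,2]$.
\item[(e)] If $a=b+\mu\sqrt b$, $c=b+\nu\sqrt b$ and $\kappa<1$, then $\Lambda(2)\to\log\kappa$ as $b\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Since $L$ is arbitrary in Lemma~\ref{lem:growth}(c), for all fixed $L,\delta>0$ the quantity $\E\sum_{|i|=r}e^{L\Gamma_i}\mathbf 1\{\Gamma_i>\delta r\}$ decays faster than any exponential in $r$. Also $\hat W_i\le1$ and $|\log(\hat W_i/W_i)|\le C\Gamma_i$. Therefore, under either root label,
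\begin{equation}\label{eq:block}
\E\sum_{|i|=r}\hat W_i^{\,p}e^{L\Gamma_i}\le e^{r\Lambda(p)+o(r)}.
\end{equation}

\emph{Lower bound.} Give a strategy the state $\mathcal B_r$ for free, and let it make $q$ further probes. Afterwards, probe the remaining vertices at depth $r$ one at a time. For $|i|=r$, let $S_i$ and $\mathcal F_i$ be the state and the transcript just before $i$ is probed, in either phase.

Since $d_+\ne d_-$ and $f$ is injective, $\E[f(\ell(N_i))^2\mid\mathcal F_i]\ge c_0$. Lemma~\ref{lem:path}(b) and the orthogonality of martingale increments show that the excess error is at least
\begin{equation}\label{eq:low}
c_0\,\E\sum_{i\text{ probed afterwards}}I_i(S_i)^2 .
\end{equation}
By Lemma~\ref{lem:path}(a) and (c), applied with $\hat x_w=x_w(\mathcal B_r)$,
\[
I_i(S_i)\ge W_i\exp\big(-C\Gamma_i-C\,\E[\Gamma_i\mid\mathcal F_i]\big).
\]
By Jensen's inequality, Lemma~\ref{lem:growth}(c) also holds with $\E[\Gamma_i\mid\mathcal F_i]$ in place of $\Gamma_i$. So for each $\delta>0$ we have $I_i(S_i)\ge W_ie^{-\delta r}$, except on a set of vertices whose expected size is superexponentially small in $r$, uniformly over strategies.

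Take $r_0,\eta_0$ from Lemma~\ref{lem:growth}(b). Let $k$ be the least integer with $\eta_0^{-k(\alpha-\epsilon)}\ge2q+1$, and let $r=kr_0$. The strategy probes at most $q$ vertices at depth $r$. For large $q$, \eqref{eq:low} is therefore at least $c_0\,q\,\eta_0^{2k}e^{-2\delta r}$. Letting $\delta\to0$ and then $\epsilon\to0$ gives
\[
\calE(q)\ge q^{1-2/\alpha-o(1)}.
\]
Since $\calE(q)\le1$, this also proves $\alpha\le2$.

\emph{Upper bound.} There is nothing to prove if $\alpha=2$. Otherwise fix $p\in(\alpha,2)$, a large block length $r$, and a threshold $\eta<1$. Give the root weight $\Pi_o=1$, and apply the following rule recursively.
\begin{quote}
If $\Pi_j\ge\eta$, probe all vertices at relative depth less than $r$ in the subtree of $j$. Give each descendant $i$ at relative depth $r$ the weight $\Pi_i=\Pi_j\hat W_i$, where $\hat W_i$ is computed in the subtree of $j$.
\end{quote}
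The rule terminates because $\hat W_i\le\vartheta^r<1$. Call the vertices that receive a weight below $\eta$ the \emph{frontier}. For the analysis, define $\Pi_i$ by the same formula at all depths divisible by $r$.

Reveal the subtrees of the frontier vertices one at a time. Let $S_i$ and $\mathcal F_i$ be the state and transcript just before that of $i$ is revealed. For $|i|=kr$, let $\Gamma_i^*$ be the sum of the quantities $\Gamma$ of the $k$ blocks along its path. Apply Lemma~\ref{lem:path}, taking $\hat x_w$ to be the value computed within the block of the parent of $w$. It shows that the squared jump of $Z$ at $i$ is at most
\[
C I_i(S_i)^2\le C^k\,\Pi_i^2\exp\big(C\,\E[\Gamma_i^*\mid\mathcal F_i]\big).
\]
On the frontier, $\Pi_i^2\le\eta^{2-p}\Pi_i^p$. By orthogonality, Jensen's inequality and the branching property, the excess error is at most
\[
\eta^{2-p}\sum_{k\ge1}C^k\,\E\sum_{|i|=kr}\Pi_i^pe^{C\Gamma_i^*}
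\le\eta^{2-p}\sum_{k\ge1}\Big(C\max_{\sigma_o}\E\Big[\sum_{|i|=r}\hat W_i^{\,p}e^{C\Gamma_i}\ \Big|\ \sigma_o\Big]\Big)^k .
\]
Here $C\ge1$ does not depend on $r$, and $\Lambda(p)<0$. By \eqref{eq:block} we can fix $r$ so that the expression in parentheses is at most $1/2$. The excess error is then at most $\eta^{2-p}$.

The number of probes is at most $\eta^{-p}G$, where $G=\sum_j\Pi_j^pG_j$. The sum is over all depths divisible by $r$, and $G_j$ is the size of the block at $j$. Let $L=4\max_{\sigma_o}\E[G_o\mid\sigma_o]$. Under either root label, $G_o+L\sum_{|i|=r}\hat W_i^p$ has mean at most $3L/4$ and has finite exponential moments. Hence, for some $\lambda_0>0$,
\[
\E\Big[\exp\Big(\lambda G_o+\lambda L\sum_{|i|=r}\hat W_i^{\,p}\Big)\ \Big|\ \sigma_o\Big]\le e^{\lambda L}\qquad(0\le\lambda\le\lambda_0).
\]
Since $\hat W_i\le1$, induction on the number of levels of blocks gives $\E e^{\lambda_0G}\le e^{\lambda_0L}$. Choose $\eta$ so that $q=\eta^{-p}\log^2q$, and stop early if the budget runs out. This happens with probability $O(e^{-\lambda_0\log^2q})$. Thus $\calE(q)\le q^{1-2/p+o(1)}$, and we let $p\downarrow\alpha$.

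\emph{Comparison with a ball.} The state after $r$ iterations of BP is $\mathcal B_r$, whose expected size is $\Theta(d^r)$. Taking $q=0$ in \eqref{eq:low} bounds its excess error below by $e^{r\Lambda(2)-o(r)}$. Revealing the subtrees at depth $r$ one at a time, and using \eqref{eq:block} with $p=2$, bounds it above by $e^{r\Lambda(2)+o(r)}$. If $\alpha<2$, convexity and Lemma~\ref{lem:growth}(d) give
\[
0=\Lambda(\alpha)<(1-\alpha/2)\log d+(\alpha/2)\Lambda(2),
\]
which says that $\beta<(2-\alpha)/\alpha$.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:U}}
The claim is clear for $t=1$. Assume it for $t$, so that $K_t$ is continuous, convex and strictly increasing from $0$ to $1$. Randomizing between two stopping times shows that $U_{t+1}$ is concave. By \eqref{eq:sde}, for $\tau\in\calS_t$,
\begin{equation}\label{eq:gain}
\E R(X_\tau)=v_{t+1}+\E\int_{v_t}^\tau\omega(v)\,dv=v_{t+2}-\E\int_\tau^{v_{t+1}}\omega(v)\,dv .
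\end{equation}
Hence $U_{t+1}(0)=v_{t+1}$, and $U_{t+1}(s)=v_{t+2}$ for $s\ge1$. If $\E K_t(\tau)\to0$, then $\tau\to v_t$ in probability, which gives continuity at $0$. If $\E R(X_\tau)\to v_{t+2}$, then $\tau\to v_{t+1}$ in probability, because $\omega$ is continuous and positive. In that case $\E K_t(\tau)\to1$. So $U_{t+1}(s)<v_{t+2}$ for $s<1$, and concavity gives strict monotonicity on $[0,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:bp}}
The probability of a transcript is the probability of the observed offspring numbers, multiplied by a factor that comes from the strategy and does not involve labels. So posteriors can be computed as if the explored subtree had been fixed in advance.

We show by induction from the leaves that $H_j$ is half the log likelihood ratio, for $\sigma_j$, of the data in the subtree of $j$. Given the parent label $\pm$, the law of $\sigma_j$ has density $1+\epsilon_\pm(\sigma_j-m)$ relative to the prior. Averaging over the posterior of $\sigma_j$ gives the likelihood $1+\epsilon_\pm x_j$. Explicitly,
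\[
1+\epsilon_+x_j=\frac{e^{2H_j}\rho a+\bar\rho b}{d_+(e^{2H_j}\rho+\bar\rho)},\qquad
1+\epsilon_-x_j=\frac{e^{2H_j}\rho b+\bar\rho c}{d_-(e^{2H_j}\rho+\bar\rho)},
\]
which gives \eqref{eq:f}. The offspring number of the parent contributes $\ell(N)$, and the subtrees of its children are conditionally independent. This gives \eqref{eq:bp}. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}
We adapt the usual coupling \cite{MNS15}. Condition on labels for which the first cluster has size $\rho n+O(n^{0.6})$, and give the vertices uniformly random names. A newly returned vertex then has a uniformly random unused name. Naming an unseen vertex, including $o$ at the start, selects a uniformly random unseen vertex. Treat a pair probe as making both of its vertices seen.

Whenever a vertex becomes seen, expose all its edges without showing them to the algorithm, and call it and its neighbors \emph{touched}. At most $2q+1$ vertices are seen, so with probability $1-o(1)$ at most $n^{0.1}$ are touched. As long as this holds:
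\begin{itemize}
\item an exposure finds a new edge to a touched vertex with probability at most $n^{-0.9+o(1)}$;
\item up to total variation $O(n^{-0.4})$, a selected vertex is untouched and has a label drawn from the prior;
\item the numbers of new neighbors with the two labels are independent binomials, within total variation $n^{-0.4+o(1)}$ of the Poisson laws in the tree.
\end{itemize}
Summing these errors, the interaction can be coupled, with probability $1-o(1)$ uniformly over algorithms, to the same interaction on a forest of independent trees. On the forest, the answers to pair probes are determined by the transcript. The names, and the trees other than that of $o$, can be simulated with independent randomness. So the algorithm reduces to a strategy with $M\le q+1$. Conversely, any such strategy can be run with probes of the first kind. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}
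Condition on $\sigma_o=\pm$. Since $(d_+-d_-)/\sqrt b=\rho\mu-\bar\rho\nu$, the Poisson central limit theorem gives $\ell(N_o)\Rightarrow\mathcal N(\pm v_1,v_1)$. Also $N_o/b\to1$ in probability. By \eqref{eq:f}, the contribution of one child at stage $l$ is
\[
\tfrac12(\epsilon_+-\epsilon_-)x^{(l)}-\tfrac14(\epsilon_+^2-\epsilon_-^2)(x^{(l)})^2+O(b^{-3/2}).
\]
Under the prior, $(x^{(l)})_l$ is a bounded martingale with mean zero. Using the likelihood $1+\epsilon_\pm x^{(l)}$, the mean of this contribution is
\[
\pm\tfrac14(\epsilon_+-\epsilon_-)^2\,\E(x^{(l)})^2+O(b^{-3/2})=\pm\frac{u_l-v_1+o(1)}{b}.
\]
Similarly, the covariance between stages $l\le l'$ is $(u_l-v_1+o(1))/b$. Given $N_o$, the contributions are independent and uniformly $O(b^{-1/2})$. The multivariate central limit theorem gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}
Let $\PP^\circ$ be the law under which the root has $\mathrm{Pois}(b)$ children with independent labels drawn from the prior, and their subtrees grow as usual. The true law, given either root label, has a density relative to $\PP^\circ$ with second moment at most $e^{\mu^2+\nu^2}$. Hence a term that is $o_P(1)$ under $\PP^\circ$ is also $o_P(1)$ under the true law. Under $\PP^\circ$ the subtrees are independent given $N_o$, so each child's $x_j$ is a martingale for any strategy.

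Each probe after the first changes the value $x_j$ of one child, by an amount $\Delta x$. By \eqref{eq:f} and \eqref{eq:eps}, it changes $H_o$ by $\Delta H=(\gamma b^{-1/2}+O(b^{-1}))\Delta x$. In particular $|\Delta H|\le\delta$ for some $\delta=O(b^{-1/2})$. Sums without an index below are over these probes.

Under $\PP^\circ$ we have $\E\sum(\Delta x)^2\le b$, and
\[
\sum_jx_j^2-\sum(\Delta x)^2=2\sum x\,\Delta x
\]
is a martingale with second moment $O(b)$. Therefore
\begin{equation}\label{eq:qv}
v_1+\sum(\Delta H)^2=T+o_P(1).
\end{equation}
Under the true law, given $\sigma_o$, $N_o$ and the other subtrees, the subtree of $j$ has density at most $2$ relative to its law under $\PP^\circ$. Thus $\E\sum(\Delta H)^2=O(1)$ under the true law as well.

We embed the martingale $Z(k)$ by Skorokhod's method \cite{Sko}. Given the past, the law of $Z(k+1)$ is a mixture of laws with mean $Z(k)$, each supported on at most two points. Draw the two points using independent randomness, and run $\tilde X$ until it hits one of them. Then draw the rest of the outcome of the probe from its conditional law. This reproduces the law of the transcript. Let $\zeta$ be the duration of a step, and put $\tau=v_1+\sum\zeta$.

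During a step, the process $Y$ of \eqref{eq:sde} stays within $\delta$ of its starting point and has drift bounded by $1$. Conditionally on the past, It\^o's formula gives $\E(\Delta H)^2=(1+O(\delta))\E\zeta$. It also shows that the expected exit time from any point of the interval is $O(\delta^2)$, so the Markov property gives $\E\zeta^2=O(\delta^2)\E\zeta$. Together with $(\Delta H)^4\le\delta^2(\Delta H)^2$, this shows that $\sum(\zeta-(\Delta H)^2)$ has a compensator of $L^1$ norm $O(\delta)$ and a martingale part of variance $O(\delta^2)$. By \eqref{eq:qv}, $\tau=T+o_P(1)$.

To prove \eqref{eq:start}, let $V(z)$ be the optimal value when the process starts from $z$ at time $v_1$. That process is
\[
\tanh\big(\operatorname{artanh}z+\sigma(v-v_1)+B_{v-v_1}\big),\qquad \E\sigma=z.
\]
View stopping rules as functions of the path $\sigma(v-v_1)+B_{v-v_1}$. Their payoffs are then equicontinuous in $z\in(-1,1)$. So $V$ is bounded and continuous, and $\E V(Z(1))\to\E V(X_{v_1})$ by Lemma~\ref{lem:clt}. Using one nearly optimal rule on each interval of a fine partition shows that $\E V(X_{v_1})$ is at most the supremum on the right of \eqref{eq:start}. \qed

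\subsection{Proof of Lemma~\ref{lem:price}}
Stopping after $Ab^t$ probes changes the outcome with probability $O(1/A)$. So we may assume $M\le Ab^t$ for a fixed $A$, and that the root is probed. It suffices to work under $\PP^\circ$, conditionally on $N_o=(1+o(1))b$.

Fix $\xi>0$. Let $S$ be a state of a single tree whose root label is drawn from the prior. Let $V(S)$ be the supremum, over all continuations from $S$, of the expected final value of $\gamma^2x^2$ at its root, less $\xi/b^{t-1}$ for each further probe. With $L=4\gamma^2$, we have
\[
\gamma^2x(S)^2\le V(S)\le L,\qquad v_1+V(\emptyset)\le v_t+\Psi_t(\xi)+o(1).
\]
Any probe may be followed by a nearly optimal continuation, so every probe satisfies $\E[\Delta V\mid S]\le\xi/b^{t-1}$.

Let $S_j$ be the state of the subtree of child $j$, and consider $\sum_jV(S_j)$. Each probe changes one term. By independence of the subtrees, the conditional mean of that change given the entire past is at most $\xi/b^{t-1}$. The identity
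\[
(\Delta V)^2=\Delta\big[(L-V)^2\big]+2(L-V)\Delta V
\]
gives $\E\sum(\Delta V)^2\le N_oL^2+2L\xi Ab=O(b)$. So the martingale part of the sum has variance $O(b)$. Dividing by $b$, we obtain
\[
T\le v_1+\frac1b\sum_jV(S_j)\le v_t+\Psi_t(\xi)+\frac{\xi M}{b^t}+o_P(1).
\]
Since $U_t$ is continuous, concave, nondecreasing and bounded, $U_t(s)=\inf_{\xi>0}[v_t+\Psi_t(\xi)+\xi s]$. By compactness, finitely many prices approximate this infimum uniformly on $[0,A]$. The claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:nest}}
Write $K=K_{t+1}$. Call $\E R(X_\tau)$ the gain of $\tau$ and $\E K_t(\tau)$ its cost. By \eqref{eq:DE}, a time with gain $u$ has cost at least $K(u)$. For any $\delta>0$, there are times $\theta_l\in\calS_t$ with gain $u_l$ and cost at most $K(u_l)+\delta$. Indeed, Lemma~\ref{lem:U} gives such times with gain at least $u_l$, and we may randomize with the constant time $v_t$.

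Sort these times pathwise into stopping times $\theta_1'\le\dots\le\theta_k'$, with gains $u_1'\le\dots\le u_k'$. Sorting preserves the total cost. By \eqref{eq:gain},
\[
\sum_{l\le j}u'_l\le\sum_{l\le j}u_l\quad\text{for all }j,\qquad\text{with equality for }j=k.
\]
Thus $u'$ majorizes $u$. Let $\tilde K$ be the piecewise linear interpolation of $K$ at the points $u'_l$. It is convex and at least $K$ on $[u_1',u_k']$. Karamata's inequality gives
\[
\sum_lK(u_l)\le\sum_l\tilde K(u_l)\le\sum_lK(u_l')\le\sum_l\E K_t(\theta_l')\le\sum_lK(u_l)+k\delta .
\]
The first and third inequalities hold term by term. Hence $\tilde K(u_l)\le K(u_l)+k\delta$ and $\E K_t(\theta'_l)\le K(u_l')+k\delta$ for every $l$.

Write $u_l=(1-y)u_j'+yu_{j+1}'$ with $y\in[0,1]$. Let $\tau_l=\theta'_{j+1}$ if an independent uniform variable is at most $y$, and $\tau_l=\theta'_j$ otherwise. Using the same uniform variable for every $l$ makes these times ordered. The gain of $\tau_l$ is $u_l$, and its cost is at most $K(u_l)+2k\delta$. \qed

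\subsection{Proof of Lemma~\ref{lem:path}}
We have
\[
f'(h)=\frac{\rho\bar\rho(ac-b^2)e^{2h}}{(e^{2h}\rho a+\bar\rho b)(e^{2h}\rho b+\bar\rho c)}.
\]
Thus $f$ is bounded and strictly monotone, $|f'|\le\vartheta<1$, and $\log|f'|$ is $2$-Lipschitz. Also
\[
|f'(h)|\asymp e^{-2|h|}\asymp1-\tanh^2(\varphi+h).
\]
By \eqref{eq:f}, $f$ is Lipschitz as a function of $x$. A change in $y_j$ or in $f(z_r)$ is damped by a factor $\vartheta$ at each step toward the root. Summing a geometric series proves (a).

The derivative of $Z$ with respect to $f(H_i)$ is $(1-Z^2)\prod_{j=1}^{r-1}f'(z_j)$. It has constant sign, and by (a) its modulus is comparable to $I_i(S)$ for every value of $H_i$. This proves (b).

For (c), let $\PP_w$ be the law of the subtree of $w$ with $\sigma_w$ drawn from the prior, conditioned on the data observed in that subtree. Then $x_w(S)=\E_wx_w^\infty$, so
\[
|x_w(S)-\hat x_w|\le\E_w|x_w^\infty-\hat x_w|.
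\]
The true conditional law of the subtree is obtained by replacing the prior with a mixture of the two laws of a child's label given its parent's. Both give each label probability bounded below. So the true law has density at least $c_0$ relative to $\PP_w$, which proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:growth}}
We use the many-to-one formula for Poisson offspring. An expected sum over $|i|=r$ is a sum over label sequences along a path, weighted by the law of the root label and by the entries of the mean matrix. Given these labels, the side children of the path vertices form independent Poisson families, with the same laws as ordinary offspring. The total weight is $\Theta(d^r)$. We call the normalized measure the \emph{path law}.

(a) Suppose $i$ descends from $j$. By Lemma~\ref{lem:path}(a), $W_i$ is within a constant factor of $W_j$ times the influence of $i$ in the subtree of $j$. That subtree is independent of $W_j$ given $\sigma_j$. Under either label, a vertex has probability at least $c_0$ of having exactly one child, with either prescribed label, and then its own factor $|f'|$ is at least $c_0$.

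It follows that $a_r=\E\sum_{|i|=r}W_i^p$ changes by at most a constant factor when we condition on the root label, and that $a_{r+r'}\asymp a_ra_{r'}$. Fekete's lemma, applied in both directions, gives $a_r\asymp e^{r\Lambda(p)}$. Convexity follows from H\"older's inequality. Since $W_i\le\vartheta^r$, we have $\Lambda(p')\le\Lambda(p)+(p'-p)\log\vartheta$ for $p'>p$. Under the path law $\E\log W\ge-Cr$, so $\Lambda(p)\ge\log d-Cp$. This gives continuity at $0$.

(b) Let $n_r(\eta)=\E\#\{i:|i|=r,\ W_i\ge\eta\}$. By (a),
\[
\alpha\int_0^{\vartheta^r}\eta^{\alpha-1}n_r(\eta)\,d\eta\asymp1 .
\]
Since $n_r\le Cd^r$, the range $\eta<e^{-Ar}$ contributes $o(1)$ if $A$ is large. So some $\eta_r\le\vartheta^r$ has $n_r(\eta_r)\ge c_0\eta_r^{-\alpha}/r$. Concatenate $k$ blocks, each preceded by a vertex with one child as in (a). This gives
\[
n_{k(r+1)}\big((c_0\eta_r)^k\big)\ge\big(c_0n_r(\eta_r)\big)^k .
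\]
For large $r$ we have $c_0n_r(\eta_r)\ge(c_0\eta_r)^{-(\alpha-\epsilon)}$. Take $r_0=r+1$ and $\eta_0=c_0\eta_r$.

(c) Let $\delta_k$ be the maximum over the root label of $\E[e^{L|x_o^\infty-x_o(\mathcal B_k)|}-1\mid\sigma_o]$. By bounded convergence, $\delta_k\to0$. Given the labels on the path, the exponential formula for Poisson sums gives
\[
\E e^{L\Gamma}\le\exp\Big(C\sum_{k<r}\delta_k\Big)=e^{o(r)}.
\]

(d) Suppose $\Lambda$ is affine on $[0,2]$. By (a), $\E W^2\le C(\E W)^2$ under the path law, uniformly in $r$. The Paley--Zygmund and Markov inequalities then put $\log W$ in an interval of bounded length with probability at least $c_0$. We contradict this by the argument of Erd\H{o}s \cite{Erd}.

Given the path labels, the $y_j$ are independent. Each is a constant plus a compound Poisson sum of terms $F(H_w^\infty)$. These terms are nonconstant, because $d_+\ne d_-$ and $F$ is injective. So $y_j$ has unbounded support.

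The $j$th factor of $W$ is comparable to $e^{-2|y_j|}$, and changing $y_j$ changes the product of the other factors by a bounded factor. Hence there are a bounded set $A$ and a disjoint set $A'$, each of probability at least $c_0$ under either label, such that moving $y_j$ from $A$ to $A'$ always lowers $\log W$ by at least $1$. With probability $2c_0$, we may therefore generate $y_j$ by letting a fair coin choose between a value in $A$ and a value in $A'$.

Condition on everything except these coins. With probability $1-o(1)$ there are at least $c_0r$ of them. The outcomes that put $\log W$ in a given half-open unit interval form an antichain. By Sperner's theorem, they have probability $O(r^{-1/2})$, a contradiction.

(e) Let $u_r=\E R(Z(\mathcal B_r))$, which is nondecreasing in $r$. Lemma~\ref{lem:clt} applies along arbitrary sequences of depths, so $u_{r+1}=g(u_r)+o(1)$ uniformly in $r$ as $b\to\infty$. Since $\kappa<1$, we have $g(\vl+\epsilon)<\vl+\epsilon$ for small $\epsilon>0$. Hence $u_r\le\vl+\epsilon$ for all $r$ once $b$ is large. Also $u_r\to v_{r+1}$ for fixed $r$. Therefore $\sup_ru_r\to\vl$, and Lemma~\ref{lem:clt} gives $(\sigma_o,H_o^\infty)\Rightarrow(\sigma,Y_{\vl})$.

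Given the path labels, each $z_j$ is within $O(b^{-1/2})$ of an independent copy of $H_o^\infty$ with the corresponding label. Uniformly in $h$,
\[
bf'(h)^2\to\gamma^2\big(1-\tanh^2(\varphi+h)\big)^2 .
\]
Each row of the mean matrix is $(1+o(1))b(\rho,\bar\rho)$. The many-to-one formula now gives $e^{\Lambda(2)}\to\E\omega(\vl)=\kappa$. \qed

\end{document}
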